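# Superposition without sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the patterns of active features that can be held in superposition. A dictionary $W\in\mathbb R^{d\times n}$ and a bias $b$ recover a pattern $x\in\{0,1\}^n$ if $\operatorname{ReLU}(W^\top Wx+b)$ has the same support as $x$. For every $n>d$, we show that the smallest possible fraction of unrecovered patterns is within absolute constant factors of $\min\{1,(n-d)2^{-n/(n-d)}\}$. We also prove a sharp threshold: if features are active half the time, then $d$ neurons have room for $(1+o(1))\,d/\log_2 d$ extra features, and past this point almost no pattern is recovered. Both results persist when the decoder is not tied to the encoder. Orthogonal sums of regular simplices attain the bounds, and every nearly optimal dictionary that recovers almost all patterns has nearly the kernel of such a sum.

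## 1 Introduction

Must features be rare in order for a neural network to store more of them than it has neurons? The usual account of superposition suggests so [3]. More than $d$ feature vectors in $\mathbb R^d$ must interfere with one another, and sparsity keeps this interference small. In this paper, we determine how much superposition survives when all patterns of active features count equally.

### 1.1 One lost pattern

Ivanitskiy, Jasper, King and Mixon [7] study superposition through support recovery, and they illustrate it by placing red, green and blue at the vertices of an equilateral triangle centered at the origin. Suppose each of these colors is either on or off. Of the eight resulting patterns, $\operatorname{ReLU}(W^\top Wx)$ identifies seven. The exception is white, which has the same representation as black.

The same thing happens in every dimension. It follows from [7, Lemma 7] that a regular simplex, with $n=d+1$, recovers every pattern except the all-ones vector. Meanwhile, every real equiangular tight frame (ETF) with $n>d+1$ and coherence $\mu$ already fails on a pattern with about $1/(2\mu)$ active features [7, Theorem 9].

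This contrast raises a question about arbitrary dictionaries. One extra feature costs one pattern. What do two extra features cost? How many can be added before most patterns are gone?

There is an easy way to add several. Split $1000$ neurons into $50$ groups of $20$, and place a simplex in each group. This stores $1050$ features and loses at most a $50\cdot2^{-21}$ fraction of the patterns. We will see that no dictionary does substantially better.

### 1.2 Outline

Section 2 presents the model, our three theorems, and related work. Section 3 proves the key lemmas, the main one being that every subspace contains many orthogonal vectors that are short compared with their largest entry. In Section 4, we convert such vectors in the kernel of $W$ into lost patterns. Section 5 establishes the sharp threshold, and Section 6 describes the nearly optimal dictionaries.

## 2 Counting Patterns

Given $M\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we say $x\in\{0,1\}^n$ is *recovered* if
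$$\operatorname{supp}\big(\operatorname{ReLU}(Mx+b)\big)=\operatorname{supp}(x),$$
and *lost* otherwise. Let $\varepsilon(M,b)$ denote the fraction of the $2^n$ patterns that are lost. Equivalently, this is the failure probability in the random support model of [7] with $p=\frac12$. Our question is the following.

> How small can $\varepsilon(W^\top W,b)$ be when $W$ is $d\times n$ with $d<n$, and which dictionaries come close?

Our lower bounds apply to every $M$ of rank at most $d$, so they allow an arbitrary linear decoder in place of $W^\top$. Throughout, $n>d\ge1$ and
$$r:=n-d,\qquad m:=\frac nr,\qquad \lambda:=r\,2^{-m}.$$

### 2.1 Main results

Partition $[n]$ into $r$ blocks of sizes $\lfloor m\rfloor$ or $\lceil m\rceil$, and let $\Pi$ be the orthogonal projection onto the span of their indicator vectors. We call $W\in\mathbb R^{d\times n}$ a *sum of simplices* if $W^\top W=I-\Pi$. The columns in each block form a regular simplex (a single zero vector, for a block of size $1$), and different blocks are orthogonal.

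**Theorem 1.** *Let $n>d$.*

*(a) If $\operatorname{rank}M\le d$, then $\varepsilon(M,b)\ge10^{-12}\min\{1,\lambda\}$ for every $b$.*

*(b) If $W$ is a sum of simplices, then $\varepsilon(W^\top W,0)\le1-16^{-\lambda}\le3\lambda$.*

In particular, two extra features cost $\Theta(2^{n/2})$ patterns. When $\lambda$ is large, Theorem 1(a) says that a constant fraction is lost. In fact, almost everything is lost.

**Theorem 2.** *Along any sequence of instances $(d,n,M,b)$ with $\operatorname{rank}M\le d$ and $\lambda\to\infty$, it holds that $\varepsilon(M,b)\to1$.*

**Remark 3.** To interpret these theorems, let $d\to\infty$ and write
$$n=d+\frac{d}{\log_2d-\log_2\log_2d+s}.$$
Then $\lambda$ is decreasing in $s$, and it tends to $2^{-s-1}$ when $s$ is fixed. Thus, the largest recoverable fraction of patterns tends to $1$ if and only if $s\to+\infty$, and it tends to $0$ if and only if $s\to-\infty$.

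Our last result says that simplices are forced, in the sense that the linear dependencies among the feature vectors must be approximately those of a sum of simplices. By a *switching*, we mean a change of sign of some columns.

**Theorem 4.** *Consider a sequence of instances with $\operatorname{rank}M=d$ such that*
$$\varepsilon(M,b)\to0\qquad\text{and}\qquad\varepsilon(M,b)\le r\,2^{-(1-o(1))m}.$$
*Then there are switched sums of simplices $V$ for which the orthogonal projections $P$ onto $\ker M$ and $\Pi$ onto $\ker V$ satisfy $\|P-\Pi\|_F^2=o(r)$.*

For scale, $\|P\|_F^2=\|\Pi\|_F^2=r$. We have not optimized the constant in Theorem 1(a), we obtain no rate in Theorem 2, and we do not treat $p\ne\frac12$.

### 2.2 Related work

The closest work is [7]. Its random support theorem is a sufficient condition that requires $p=O(1/\log n)$, and its worst-case parameter $k(W)$ locates the sparsest lost pattern without counting the lost patterns. Garg, Kleinberg and Peng [6] bound the dimension needed to read *all* $k$-sparse patterns by thresholding. For sparse inputs and random dictionaries, Vompa [12] gives high-probability guarantees, and Li et al. [8] find sharp thresholds in the Gaussian case.

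To our knowledge, the best previous upper bound on the number of recovered patterns is the classical count of regions in a hyperplane arrangement, namely $\sum_{j\le d}\binom nj$ (see [1], and [10] for its use with low-rank networks). It forces only $n+1$ lost patterns when $n=d+2$, and it allows almost all patterns to be recovered until $n\approx2d$. That bound would be correct for an arbitrary nonlinear encoder. On the other hand, one dimension suffices for an arbitrary nonlinear decoder, by taking $w_i=2^i$. The scale $d/\log_2d$ comes from combining a linear encoder with a thresholded linear decoder. It is reminiscent of the capacity of Hebbian networks [9], which concerns a fixed learning rule.

Orthogonal sums of simplices are among the "tegum products" that Elhage et al. [3] observed in trained toy models. Block structures of tight frames have been derived from measures of capacity [11], but those measures do not single out simplices.

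Our proofs borrow several tools: Cholesky factorization with diagonal pivoting, tilted product measures as used by Dyer, Füredi and McDiarmid [2] to estimate half-spaces in the cube, Feige's inequality [5], and the standard truncated second moment and density increment arguments.

## 3 Key Lemmas

### 3.1 A basis for the kernel

Define the *cost* of $v\in[-1,1]^n$ by
$$c(v):=\tfrac{15}{16}\|v\|_2^2+\tfrac1{16}\|v\|_4^4.$$
Each coordinate contributes at most $1$, and $\frac12\|v\|_2^2\le c(v)\le\|v\|_2^2$. Roughly speaking, a kernel vector with an entry equal to $1$ will destroy a $2^{-c(v)}$ fraction of the patterns. We therefore look for many cheap kernel vectors.

**Lemma 5.** *Every $r$-dimensional subspace $K\subseteq\mathbb R^n$ has an orthogonal basis $v^1,\dots,v^r\in[-1,1]^n$, with $v^t_{i_t}=1$ for some indices $i_t$, such that*
$$m_t:=\|v^t\|_2^2\qquad\text{and}\qquad\delta_t:=\|v^t\|_2^2-\|v^t\|_4^4$$
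*satisfy the following.*

*(a) $m_1\le\dots\le m_r$ and $m_1\le m$.*

*(b) $\sum_{s\ge t}(v_j^s)^2/m_s\le1/m_t$ for all $j$ and $t$.*

*(c) For every $0\le T<r$,*
$$\frac rm\le\sum_{t\le T}\Big(\frac1{m_t}+\frac{\delta_t}{m_t^2}\Big)+\frac{r-T}{m_{T+1}}.$$

*Proof.* Let $P_1$ be the orthogonal projection onto $K$. Given a projection $P_t$ of rank $r-t+1$, let $1/m_t$ be its largest diagonal entry, attained at $i_t$, and put
$$v^t:=m_tP_te_{i_t},\qquad P_{t+1}:=P_t-\frac{v^t(v^t)^\top}{m_t}.$$
Then $v^t_{i_t}=1$ and $\|v^t\|_2^2=m_t$. Also, $\|v^t\|_\infty\le1$, since no entry of a positive semidefinite matrix exceeds its largest diagonal entry in absolute value. The diagonal of $P_t$ decreases with $t$, so $m_t$ is nondecreasing. The left side of (b) equals $(P_t)_{jj}$, which proves (b).

For (c), put $\Phi_t:=\sum_j(P_t)_{jj}^2$. Then
$$\Phi_t-\Phi_{t+1}=\sum_j\bigg(\frac{2(P_t)_{jj}(v_j^t)^2}{m_t}-\frac{(v_j^t)^4}{m_t^2}\bigg)\le\frac2{m_t}-\frac{m_t-\delta_t}{m_t^2}=\frac1{m_t}+\frac{\delta_t}{m_t^2}.$$
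Sum over $t\le T$, and use $\Phi_1\ge r^2/n=r/m$ and $\Phi_{T+1}\le\operatorname{tr}(P_{T+1})/m_{T+1}$. Finally, $T=0$ gives $m_1\le m$. ∎

Part (c) says that later basis vectors can be long only if earlier ones are short or far from $\{0,\pm1\}$-valued. Since $c(v^t)=m_t-\delta_t/16$, either alternative makes the earlier vectors cheap. Put
$$N(\ell):=\#\{t:c(v^t)\le\ell\}.$$

**Lemma 6.** *There exists $\ell\ge1$ such that $N(\ell)2^{-\ell}\ge\lambda/768$.*

*Proof.* If $r<16$, take $\ell=m$ and use $c(v^1)\le m$. Otherwise, put $T:=\lfloor r/16\rfloor\ge r/32$. Multiply Lemma 5(c) by $T/r$, and bound $1/m_{T+1}$ by the average of $1/m_1,\dots,1/m_T$ to get
$$\frac Tm\le\sum_{t\le T}\frac1{m_t}\Big(1+\frac{\delta_t}{16m_t}\Big)\le\sum_{t\le T}\frac1{c(v^t)}.$$
Let $\Omega:=\max_{\ell\ge1}N(\ell)2^{-\ell}$. Since every $c(v^t)\ge1$,
$$\frac T{m(m+1)}\le\sum_{t\le T}\Big(\frac1{c(v^t)}-\frac1{m+1}\Big)\le\int_1^{m+1}\frac{N(\ell)}{\ell^2}\,d\ell\le\Omega\int_1^{m+1}\frac{2^\ell}{\ell^2}\,d\ell.$$
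With $y:=m+1-\ell$, we have $(m+1)/\ell\le1+y$. Since $\int_0^\infty2^{-y}(1+y)^2\,dy<12$, the last integral above is at most $12\cdot2^{m+1}/(m+1)^2$. Thus, $\Omega\ge T2^{-m}/24\ge\lambda/768$. ∎

### 3.2 Tilting the cube

We identify $x$ with $z=2x-\mathbf 1\in\{\pm1\}^n$, and we use $\mathbb P$ and $\mathbb E$ for a uniformly random $Z\in\{\pm1\}^n$. For $u\in[-1,1]^n$, let $\mathbb P_u$ be the product measure with mean $u$. Its density is $L_u:=\prod_j(1+u_jZ_j)$, and
$$\mathbb E[L_uL_{u'}]=\prod_j(1+u_ju'_j)\le e^{\langle u,u'\rangle}.\tag{1}$$
The next lemma explains our choice of cost.

**Lemma 7.** *It holds that $\mathbb E L_u^{5/4}\le2^{c(u)/4}$. Consequently, $\mathbb P_u\{L_u>\Theta\}\le(2^{c(u)}/\Theta)^{1/4}$ for every $\Theta>0$.*

*Proof.* Both sides of the first inequality factor over coordinates, so take $n=1$. Put $y:=u^2$ and $q:=2^{1/4}$. Then $\mathbb EL_u^{5/4}=\sum_{k\ge0}\binom{5/4}{2k}y^k$. The coefficients are positive, they begin with $1$ and $\frac5{32}$, and they sum to $q$. Hence,
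$$\mathbb EL_u^{5/4}\le1+\tfrac5{32}y+(q-\tfrac{37}{32})y^2\le1+(q-1)y-0.0329\,y(1-y).$$
The second derivative of $q^y$ is below $0.036$ on $[0,1]$, so $1+(q-1)y\le q^y+0.018\,y(1-y)$. It follows that
$$\mathbb EL_u^{5/4}\le q^y\big(1-0.012\,y(1-y)\big)\le q^{\,y-y(1-y)/16}=2^{c(u)/4},$$
where we used $(\ln q)/16<0.011$. The consequence is Markov's inequality for $L_u^{1/4}$ under $\mathbb P_u$. ∎

We also need Feige's inequality [5, Theorem 1]: a sum $X$ of independent nonnegative random variables, each with mean at most $1$, satisfies $\Pr\{X<\mathbb EX+1\}\ge\frac1{13}$.

**Lemma 8.** *Let $a\in\mathbb R^n$, $v\in[-1,1]^n$ and $i\in S\subseteq[n]$, with $v_i=1$. By changing at most one coordinate of $v$, lying in $S\setminus\{i\}$, one can obtain $u\in[-1,1]^n$ such that*
$$\mathbb P_u\Big\{\sum_{j\in S}a_j(Z_j-v_j)\le0\Big\}\ge\frac1{13}.$$

*Proof.* The $i$th term vanishes almost surely. For $j\in S\setminus\{i\}$, put $X_j:=|a_j|+a_jZ_j\ge0$, and let $\mu_j:=|a_j|+a_jv_j$ be its mean under $\mathbb P_v$. The event in question is $\sum X_j\le\sum\mu_j$.

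If every $\mu_j$ is zero, take $u=v$. Otherwise, let $\mu_k$ be the largest, and set $u_k:=-\operatorname{sign}a_k$, so that $X_k=0$ almost surely. Now apply Feige's inequality to $(X_j/\mu_k)_{j\ne k}$. ∎

## 4 Proof of Theorem 1

Given $M$ of rank at most $d$, apply Lemma 5 to an $r$-dimensional subspace of $\ker M$. Let $a^t$ be row $i_t$ of $M$, and put $\beta_t:=\langle a^t,\mathbf 1\rangle+2b_{i_t}$. Then $\langle a^t,v^t\rangle=0$, and every recovered pattern $z$ satisfies
$$z_{i_t}=1\quad\Longleftrightarrow\quad\langle a^t,z\rangle+\beta_t>0.\tag{2}$$
The idea is that tilting toward $v^t$ or $-v^t$ decides the left side of (2) without moving the mean of $\langle a^t,Z\rangle$.

**Proposition 9.** *For every $\ell\ge1$, it holds that $\varepsilon(M,b)\ge10^{-9}\min\{1,N(\ell)2^{-\ell}\}$.*

*Proof.* We may assume $N:=N(\ell)\ge1$, and we only consider the $N$ indices with $c(v^t)\le\ell$. Let $u^t$ be given by Lemma 8 for $a^t$, $v^t$, $i_t$ and $S=[n]$. With $\mathbb P_{u^t}$-probability at least $\frac1{13}$, we have $Z_{i_t}=1$ and $\langle a^t,Z\rangle\le0$. If $\beta_t\le0$, then $Z$ violates (2) on this event. If $\beta_t>0$, then $-Z$ does, and we replace $u^t$ with $-u^t$. In either case,
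$$\mathbb P_{u^t}\{Z\text{ is lost}\}\ge\tfrac1{13}.$$
Each $u^t$ differs from $\pm v^t$ in at most one coordinate, and the $v^t$ are orthogonal. Therefore,
$$c(u^t)\le\ell+1,\qquad|\langle u^s,u^t\rangle|\le4\quad(s\ne t).\tag{3}$$

Put $\Theta:=26^4\cdot2^{\ell+1}$ and
$$F:=\sum_tL_{u^t}\,\mathbf 1\{Z\text{ is lost and }L_{u^t}\le\Theta\}.$$
Lemma 7 gives $\mathbb EF\ge N(\frac1{13}-\frac1{26})=N/26$, while (1) and (3) give $\mathbb EF^2\le N\Theta+e^4N^2$. Since $F$ vanishes on recovered patterns, Cauchy–Schwarz yields
$$\varepsilon(M,b)\ge\frac{(\mathbb EF)^2}{\mathbb EF^2}\ge\frac1{26^2(\Theta/N+e^4)}\ge10^{-9}\min\{1,N2^{-\ell}\}.\qquad∎$$

*Proof of Theorem 1.* Part (a) follows from Lemma 6 and Proposition 9.

For (b), the $i$th entry of $(I-\Pi)x$ is $x_i$ minus the average of $x$ over the block containing $i$. Hence, $x$ is recovered precisely when no block is entirely active. This has probability at least
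$$(1-2^{-\lfloor m\rfloor})^r\ge4^{-r2^{-\lfloor m\rfloor}}\ge16^{-\lambda},$$
since $1-y\ge4^{-y}$ on $[0,\frac12]$. ∎

## 5 Proof of Theorem 2

The argument above loses a constant factor because different outputs may share the same interference. To remove this loss, we show that the recovered set looks the same under a typical tilt as it does under the uniform measure. This will confine it to a thin slab, which we then rule out.

Suppose Theorem 2 is false, so that
$$\alpha:=\lim_{\Lambda\to\infty}\sup\{1-\varepsilon(M,b):\lambda\ge\Lambda\}>0,$$
where the supremum ranges over all instances. Fix a sequence with $\lambda\to\infty$ whose recovered sets $A\subseteq\{\pm1\}^n$ satisfy $\mathbb P(A)\to\alpha$. All asymptotic notation in this section refers to this sequence.

**Lemma 10.** *For each fixed $k$, the set $A$ has density $\alpha+o(1)$ in every subcube of codimension $k$.*

*Proof.* Fixing $k$ inputs and discarding the corresponding outputs gives an instance with parameters $(d,n-k)$. Since $r\to\infty$ and eventually $m\le\log_2r$, we have $(n-k)/(r-k)=m+o(1)$. So the new value of $\lambda$ also tends to infinity, and each density is at most $\alpha+o(1)$. The claim follows because the densities of $2^k$ parallel subcubes average to $\mathbb P(A)$. ∎

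Take $\ell$ from Lemma 6, and relabel the $N:=N(\ell)$ vectors of cost at most $\ell$ as $v^1,\dots,v^N$. Then $N/2^\ell\to\infty$, so eventually $\ell\le\log_2N$. Also, $\|v^t\|_2^2\le2\ell$. Put
$$\tau:=N^{-1/10},\qquad D:=2\ell/\tau^2,\qquad S_t:=\{j:|v_j^t|>\tau\}.$$
Eventually, $i_t\in S_t$ and $|S_t|\le D<n$. Let $y^t$ be $v^t$ with its entries in $S_t$ set to zero. Write the part of $a^t$ outside $S_t$ as $\sigma_t\hat a^t$, where $\sigma_t\ge0$ and $\hat a^t$ is a unit vector that vanishes on $S_t$.

Let $u^t$ be given by Lemma 8 with $S=S_t$, and note that (3) holds. Let $\mathbb Q_t$ be $\mathbb P_{u^t}$ conditioned on the event in that lemma. Its density has the form
$$g_tL_{y^t}\le13L_{u^t},$$
where $g_t$ is a probability density depending only on the coordinates in $S_t$. For $|\xi|\le\frac12$, define
$$f_t:=e^{\mathrm i\xi\langle\hat a^t,Z\rangle},\qquad h_t:=g_tL_{y^t}\,e^{\mathrm i\xi\langle\hat a^t,Z-y^t\rangle}.$$

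**Proposition 11.** *Uniformly over $|\xi|\le\frac12$ and $B\subseteq\{\pm1\}^n$,*
$$\frac1N\sum_{t=1}^N\big|\mathbb E[\mathbf 1_B(h_t-f_t)]\big|\to0.$$

*Proof.* We will show that, after truncation, most pairs of the functions $h_t-f_t$ are nearly orthogonal.

**Step 1: Typical pairs.** By Bessel's inequality, every $w\in\mathbb R^n$ satisfies $\sum_s\langle v^s,w\rangle^2\le2\ell\|w\|_2^2$. Taking $w=e_j$ shows that each $j$ lies in at most $D$ of the sets $S_s$. Cauchy–Schwarz then gives $\sum_s\|w|_{S_s}\|_1^2\le D^2\|w\|_2^2$ for every $w$.

Define $\tilde u^t$ by $L_{\tilde u^t}=L_{u^t}^{5/4}/\mathbb EL_{u^t}^{5/4}$. Explicitly, $\tilde u_j^t=\tanh(\frac54\operatorname{artanh}u_j^t)$, and so $|\tilde u_j^t|\le\frac54|u_j^t|$. Call a pair $s\ne t$ *typical* if
$$|\langle v^s,w\rangle|+\|w|_{S_s}\|_1\le\tau\qquad\text{for each }w\in\{v^t,y^t,\hat a^t,\tilde u^t\},\tag{4}$$
and likewise with $s$ and $t$ exchanged. Each such $w$ has $\|w\|_2^2=O(\ell)$, so only $O(ND^2\ell/\tau^2)=O(N^{1.6}\ell^3)=o(N^2)$ pairs are atypical. For a typical pair, $S_s$ and $S_t$ are disjoint, and $|\langle y^s,w\rangle|\le\tau$ for each $w$ in (4).

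**Step 2: Correlations.** Fix a typical pair, and put
$$\theta:=\xi(\hat a^s-\hat a^t),\qquad\omega:=\xi\big(\langle\hat a^s,y^s\rangle-\langle\hat a^t,y^t\rangle\big),\qquad S:=S_s\cup S_t.$$
Then $\|\theta\|_2\le1$ and
$$h_s\overline{h_t}=e^{-\mathrm i\omega}g_sg_t\prod_j(1+y_j^sZ_j)(1+y_j^tZ_j)e^{\mathrm i\theta_jZ_j}.$$
The restrictions of $y^s$, $y^t$ and $\theta$ to $S$ have $1$-norm $O(\tau)$. Thus, the factors with $j\in S$ multiply to $1+O(\tau)$ pointwise, while $\mathbb E[g_sg_t]=1$ by disjointness. The factors with $j\notin S$ are independent of these and of each other, with expectations
$$(1+\kappa_j)\cos\theta_j,\qquad\kappa_j:=y_j^sy_j^t+\mathrm i(y_j^s+y_j^t)\tan\theta_j.$$
Since $\|y^s\|_\infty,\|y^t\|_\infty\le\tau$, we have $\sum_j|\kappa_j|^2=O(\tau^2\ell)=O(\tau)$ and
$$\sum_{j\notin S}\kappa_j=\langle y^s,y^t\rangle+\mathrm i\langle y^s+y^t,\theta\rangle+O(\tau)=\mathrm i\omega+O(\tau).$$
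Hence, $\prod_{j\notin S}(1+\kappa_j)=e^{\mathrm i\omega}+O(\tau)$. As $\prod_{j\in S}\cos\theta_j=1+O(\tau)$, we conclude that
$$\mathbb E[h_s\overline{h_t}]=\prod_{j}\cos\theta_j+O(\tau).$$
Replacing $(g_t,y^t)$, $(g_s,y^s)$, or both by $(1,0)$ in this computation gives the same estimate for $\mathbb E[h_s\overline{f_t}]$, $\mathbb E[f_s\overline{h_t}]$ and $\mathbb E[f_s\overline{f_t}]$. Therefore,
$$\mathbb E\big[(h_s-f_s)\overline{(h_t-f_t)}\big]=O(\tau).$$

**Step 3: Truncation.** Put $\Theta:=(N2^\ell)^{1/2}$ and $\eta:=(2^{\ell+1}/\Theta)^{1/4}$, so that $\Theta=o(N)$ and $\eta\to0$. Let $h'_t:=h_t\mathbf 1\{L_{u^t}\le\Theta\}$. Lemma 7 gives $\mathbb E|h_t-h_t'|\le13\eta$. For a typical pair, Lemma 7, (1) and (4) also give
$$\mathbb E\big[|h_t-h_t'|\,|h_s|\big]\le169\,\Theta^{-1/4}\,\mathbb E\big[L_{u^t}^{5/4}L_{u^s}\big]\le169\,\eta\,e^{\langle\tilde u^t,u^s\rangle}\le169e^3\eta.$$

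Now put $\Delta_t:=h'_t-f_t$. We have shown that $\mathbb E[\Delta_s\overline{\Delta_t}]=O(\tau+\eta)$ for typical pairs. This correlation is $O(1)$ for all $s\ne t$ by (1) and (3), and it is $O(\Theta)$ for $s=t$. So for any unimodular scalars $\zeta_t$,
$$\mathbb E\Big|\sum_t\zeta_t\Delta_t\Big|^2=o(N^2).$$
Choose $\zeta_t$ so that $\zeta_t\mathbb E[\mathbf 1_B\Delta_t]\ge0$, apply Cauchy–Schwarz, and use $\mathbb E|h_t-h'_t|\le13\eta$. ∎

We are now ready to reach a contradiction.

*Proof of Theorem 2.* Apply Proposition 11 to $B=A$ and $B=-A$, and integrate over $\xi$. In each instance of our sequence, we may then select $t$ so that $\mathbb E[\mathbf 1_{\pm A}(h_t-f_t)]\to0$ in $L^1[-\frac12,\frac12]$ for both signs. Drop $t$ from the notation, and define measures on $\mathbb R$ by
$$\nu_0(I):=\mathbb P\{Z\in A,\ \langle\hat a,Z\rangle\in I\},\qquad\nu_\pm(I):=\mathbb Q\{\pm Z\in A,\ \pm\langle\hat a,Z-y\rangle\in I\}.$$
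By our selection, the Fourier transform of $\nu_\pm-\nu_0$ tends to zero in $L^1[-\frac12,\frac12]$. Under $\mathbb Q$, the coordinates on which $\hat a$ is supported are independent with means $y_j$. So all three measures have uniformly subgaussian tails by Hoeffding's inequality. Along a subsequence, they converge weakly to measures whose Fourier transforms are entire and agree on an interval. Thus, they have a common limit $\nu$, of total mass $\alpha$.

Next, it holds $\mathbb Q$-almost surely that $Z_i=1$ and
$$\langle a,Z\rangle=\langle a,Z-v\rangle\le\sigma\langle\hat a,Z-y\rangle.$$
Applying (2) to $Z$ and to $-Z$ shows that $\nu_+$ is carried by $\{s:\sigma s+\beta>0\}$ and $\nu_-$ by its complement. Both measures are eventually nonzero, so $\sigma>0$ and $\nu_-$ lies to the left of $\nu_+$. Their common limit $\nu$ is therefore concentrated at a single point $s_0$.

Reorder the coordinates so that $|\hat a_1|\ge|\hat a_2|\ge\cdots$, and pass to a subsequence along which $\hat a_j\to p_j$ for every $j$. Comparing characteristic functions shows that $\langle\hat a,Z\rangle$ converges in distribution to
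$$\sum_jp_jZ_j+\Big(1-\sum_jp_j^2\Big)^{1/2}G,$$
where $G$ is an independent standard Gaussian. This law dominates $\nu$, so it has an atom, and the Gaussian term must vanish. Also, a sum of $k$ independent signs with nonzero coefficients takes each value with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}$ [4], which tends to zero with $k$. Hence, only finitely many of the $p_j$ are nonzero, say $p_1,\dots,p_k$, and their squares sum to $1$.

Choose signs with $\sum_{j\le k}p_jz_j\ne s_0$. On the corresponding subcube, $\langle\hat a,Z\rangle$ converges in probability to a constant other than $s_0$. Since $\nu_0$ converges to a point mass at $s_0$, the set $A$ has density $o(1)$ in this subcube. This contradicts Lemma 10. ∎

## 6 Proof of Theorem 4

If few patterns are lost, then few kernel vectors are cheap. We will show that this forces most of the basis from Lemma 5 to resemble signed indicator vectors of disjoint blocks.

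*Proof of Theorem 4.* Apply Lemma 5 to $\ker M$, and write $\varepsilon:=\varepsilon(M,b)$. Since $\varepsilon\to0$, Theorem 1(a) gives $\lambda\to0$, and so $m\to\infty$. By Proposition 9, eventually $N(\ell)\le10^9\varepsilon2^\ell$ for all $\ell\ge1$. Our hypothesis on $\varepsilon$ then provides $\gamma\to0$ such that $m\,N((1-\gamma)m)=o(r)$.

Put $\eta_t:=\max\{0,\,m/c(v^t)-1\}$. This is always at most $m$, and it is at most $\gamma/(1-\gamma)$ when $c(v^t)>(1-\gamma)m$. Thus,
$$E:=\sum_t\eta_t=o(r).$$
Next, define
$$\phi_t:=\frac m{m_t},\qquad\rho_t:=\frac{\delta_t}{m_t},\qquad\psi_t:=1+\eta_t-\phi_t,\qquad\Psi_T:=\sum_{t\le T}\psi_t.$$
Since $\phi_t(1+\rho_t/16)\le m/c(v^t)\le1+\eta_t$, we have $\psi_t\ge\phi_t\rho_t/16\ge0$. Multiplying Lemma 5(c) by $m$ gives
$$r\le\sum_{t\le T}\phi_t(1+\rho_t)+(r-T)\phi_{T+1}\le T+E+16\Psi_T+(r-T)(1+\eta_{T+1}-\psi_{T+1}).$$
Fix $\zeta\in(0,1)$. For $T\le(1-\zeta)r$, this implies
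$$\Psi_{T+1}\le\Big(1+\frac{16}{\zeta r}\Big)\Psi_T+\eta_{T+1}+\frac E{\zeta r},$$
and iterating yields $\Psi_{T+1}\le e^{16/\zeta}(1+1/\zeta)E=o(r)$. Let $\zeta\to0$ slowly and apply Markov's inequality. We obtain a set $J$ of $(1-o(1))r$ indices on which $\eta_t$ and $\psi_t$ are uniformly $o(1)$. Consequently,
$$m_t=(1+o(1))m\qquad\text{and}\qquad\delta_t=o(m)\qquad\text{uniformly over }t\in J.$$

For $t\in J$, put $B_t:=\{j:(v_j^t)^2>\frac23\}$, and let $z^t$ equal $\operatorname{sign}v^t$ on $B_t$ and zero elsewhere. In every coordinate, $(v_j^t-z_j^t)^2\le3(v_j^t)^2(1-(v_j^t)^2)$. So $\|v^t-z^t\|_2^2\le3\delta_t=o(m)$, and hence $|B_t|=(1+o(1))m$. These sets are eventually disjoint: if $j\in B_t\cap B_s$ with $t<s$, then Lemma 5(b) gives $\frac23(1/m_t+1/m_s)<1/m_t$, that is, $m_s>2m_t$.

Trim each $B_t$ to size at most $\lfloor m\rfloor$, and then extend this family to a partition of $[n]$ into $r$ blocks of sizes $\lfloor m\rfloor$ or $\lceil m\rceil$. Assign signs to the new entries arbitrarily. This changes each $z^t$ with $t\in J$ in only $o(m)$ coordinates. The resulting $r$ signed indicator vectors span the kernel of a switched sum of simplices, and its projection $\Pi$ satisfies
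$$\operatorname{tr}(P\Pi)\ge\sum_{t\in J}\frac{\langle v^t,z^t\rangle^2}{\|v^t\|_2^2\|z^t\|_2^2}=(1-o(1))r.$$
Therefore, $\|P-\Pi\|_F^2=2r-2\operatorname{tr}(P\Pi)=o(r)$. ∎

**Remark 12.** We end by returning to the two kinds of ETFs. If $W$ is a real ETF with $n>d+1$, then $P=I-\frac dnW^\top W$ has diagonal entries $1/m$ and off-diagonal entries of modulus at most $1/(m\sqrt r)$. Every $\Pi$ as above then satisfies
$$\operatorname{tr}(P\Pi)\le r\Big(\frac1m+\frac1{\sqrt r}\Big)\le r\Big(\frac1m+\frac1{\sqrt2}\Big).$$
So no sequence of such frames satisfies the hypotheses of Theorem 4. It follows that there is an absolute constant $\gamma>0$ such that every such $W$ and every $b$ satisfy
$$\varepsilon(W^\top W,b)\ge\min\{\gamma,\ 2^{\gamma m}\lambda\}.$$
In other words, an ETF other than a simplex either loses a constant fraction of all patterns or exceeds the optimal loss by a factor that is exponential in $m$.

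## References

[1] T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* 14 (1965), 326–334.

[2] M. E. Dyer, Z. Füredi, C. McDiarmid, Volumes spanned by random points in the hypercube, *Random Structures Algorithms* 3 (1992), 91–106.

[3] N. Elhage et al., Toy models of superposition, *Transformer Circuits Thread*, 2022.

[4] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945), 898–902.

[5] U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, *SIAM J. Comput.* 35 (2006), 964–984.

[6] N. Garg, J. Kleinberg, K. Peng, How many features can a language model store under the linear representation hypothesis?, arXiv:2602.11246.

[7] M. I. Ivanitskiy, J. Jasper, E. J. King, D. G. Mixon, Towards a mathematical theory of superposition, arXiv:2608.27540.

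[8] X. Li, L. Lin, D. Shi, J. Jiang, J. Gao, A. Han, The ball and the box: Two geometries of computation in superposition, arXiv:2610.11744.

[9] R. J. McEliece, E. C. Posner, E. R. Rodemich, S. S. Venkatesh, The capacity of the Hopfield associative memory, *IEEE Trans. Inform. Theory* 33 (1987), 461–482.

[10] M. Pals, A. E. Sağtekin, F. Pei, M. Gloeckler, J. H. Macke, Inferring stochastic low-rank recurrent neural networks from neural data, arXiv:2406.16749.

[11] A. Scherlis, K. Sachan, A. S. Jermyn, J. Benton, B. Shlegeris, Polysemanticity and capacity in neural networks, arXiv:2210.01892.

[12] E. Vompa, High-probability guarantees for linear accessibility in feature superposition, arXiv:2609.09556.
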